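# Buffers Versus Critical Path: Tight Bounds for In-Place Algorithms with Smooth Kernels. Application to Two Steps of Cholesky Inversion.

Claude

*Autonomous unpublished manuscript*

## Abstract

An algorithm that overwrites its input is slowed by write-after-read dependencies, and the usual remedy is to add buffers. We ask whether a better algorithm could do without them. We allow any fixed sequence of tasks, each of which reads any number of cells and overwrites at most $M$. The kernels need only be twice continuously differentiable along the run on the zero input, so all division-free algorithms are included.

For the product $T\leftarrow T^TT$ of order $n$ that ends the Cholesky inversion, the shortest critical path with $w$ buffer cells has $\Theta\big(1+n/\sqrt{M+w}+n^2/(nM+w)\big)$ tasks. For $x\leftarrow Ax$, with any sparsity pattern containing the diagonal, array renaming is optimal among all such algorithms up to constant factors.

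Divisions can change the answer. A triangular matrix of $t\times t$ tiles can be inverted with no buffer and a critical path of $O(\log^2t)$ tasks, if a GEMM of any inner dimension counts as one task. For a nonlinear update, on the other hand, we prove a tight trade-off that allows all four scalar operations, provided no operation uses its destination as both operands.

## 1. Introduction

The edges of a task graph have two origins. A task may need a value that another one produces, or it may need to overwrite a cell that another one still uses. Edges of the second kind, notably write-after-read (WAR) dependencies, are often called false, because storing values in extra buffers removes them. This remedy is known as array renaming [3].

Bouwmeester and Langou [1] measured its effect on the tiled Cholesky inversion. That computation factors a symmetric positive definite matrix as $LL^T$ (POTRF), replaces $L$ by $T=L^{-1}$ (TRTRI), and replaces $T$ by the lower triangle of $T^TT$ (LAUUM). With $t\times t$ tiles of order $b$ and $n=tb$, their LAUUM has a critical path of $3t-2$ tasks in place and $t+1$ tasks out of place. All six of their TRTRI variants have critical paths linear in $t$. Agullo et al. [2] raised the problem of maximizing performance under a memory constraint. We determine the shortest critical path of LAUUM for every amount of memory, over a class of algorithms much larger than the known variants.

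Earlier lower bounds do not address this question. The synchronization bounds of Solomonik et al. [4] and the schedule searches of Boyer et al. [5] fix the dependency graph. Changing the algebra can save memory: Dumas and Grenet [6] accumulate fast bilinear formulas in place by temporarily modifying the inputs. Cook et al. [7] study general in-place computation, but their model is Boolean and sequential, and their lower bounds for easily computed functions are conditional.

**The model.** The memory has $N+w$ real cells. Initially, $N$ of them hold the input and the $w$ *buffers* hold zero. At the end, $N$ designated cells hold the output.

A *task* overwrites a set of at most $M$ cells with a function, its *kernel*, of these cells and of any others. Scratch space private to a task is not counted. An *algorithm* is a finite sequence of tasks that does not depend on the input values. As for a dynamic scheduler, two tasks are ordered in the directed acyclic graph (DAG) if one writes a cell that the other reads or writes. All tasks have weight one, and $D$ denotes the length of the critical path.

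An algorithm is *smooth* if it is correct for all inputs near zero, and each kernel is $C^2$ near the argument it receives when the input is zero. Every correct division-free algorithm is smooth. It may use fast matrix multiplication, recompute values, cut tiles apart, or hide data in occupied cells. The LAUUM variants of [1] are smooth, with $M=b^2$.

**Theorem 1.** *Every smooth algorithm for LAUUM of order $n$ satisfies*
$$D+1\ \ge\ \max\left(\frac{n}{\sqrt{2M}+12\sqrt w},\ \frac{(n+1)(n-2)}{4nM+42w}\right).$$
*For all $n,M\ge1$ and $w\ge0$, the shortest critical path of a smooth algorithm is*
$$\Theta\left(1+\frac n{\sqrt{M+w}}+\frac{n^2}{nM+w}\right),$$
*and this order is attained by a division-free algorithm with the classical flop count.*

The second result covers an arbitrary graph of WAR dependencies. Fix an $m\times m$ sparsity pattern that contains the diagonal, and consider $(A,x)\mapsto(A,Ax)$. The entries of $A$ in the pattern are independent inputs. They may be modified if they are restored. A *renaming algorithm* evaluates each entry of $Ax$ once, by its defining sum, and writes it either in its final cell or in a buffer from which it is later copied.

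**Theorem 2.** *For every such pattern, if a smooth algorithm for $x\leftarrow Ax$ has task size $M$, $w$ buffers and critical path $D$, then some renaming algorithm has task size $M$, at most $6w$ buffers and critical path at most $3D+3$.*

The last two results concern divisions.

**Theorem 3.** *Let $q=\lceil\log_2t\rceil$. A nonsingular triangular matrix of $t\times t$ tiles can be inverted in place with no buffer, $n^3/3$ flops to leading order, and $D\le q^2+q+1$. Each task writes one tile and is a TRTRI, a TRSM, or a GEMM whose inner dimension may span several tiles.*

An *arithmetic program* has scalar tasks $z\leftarrow u\circ v$ with $\circ\in\{+,-,\times,/\}$. The operands are cells or constants, and at most one of them is $z$. The program need only be correct as an identity of rational functions.

**Theorem 4.** *Every arithmetic program for the simultaneous update $x_i\leftarrow x_i+x_{i+1}^2$, $1\le i<m$, of a vector of length $m$ has $D\ge(m-1)/(2w+1)$. The shortest critical path is $\Theta(1+m/(w+1))$ for $m\ge2$.*

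The method for Theorems 1 and 2 has several antecedents. Abelson [8] bounded communication by ranks of second derivatives, and Strassen [9] truncated computations at degree two. The bilinear map used below is the intrinsic derivative of Porteous [10]. Li et al. [11] relate properties of a graph to those of the matrix space it supports. The new element is the analysis of many tasks that overwrite data simultaneously.

Section 2 describes what one level of a DAG can do. Sections 3 to 6 prove the four theorems in order, and Section 7 derives a bound on performance.

## 2. Analysis of one level of the DAG

Let a smooth algorithm compute $F:V\to\mathbb R^N$, where $V=\mathbb R^N$. All derivatives are taken along the run on the zero input. Put $V_0=\ker dF$ and $O=\mathbb R^N/\operatorname{im}dF$. For $v\in V_0$ and $x\in V$, let $\beta(v,x)$ be the class of $d^2F(v,x)$ in $O$. For a subspace $K\subseteq V_0$, put
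$$W(K)=\operatorname{span}\{\beta(v,x):v\in K,\ x\in V\}.$$
In both of our applications $\beta(\cdot,x_0)$ is injective for some $x_0$. We assume this, so that
$$\dim W(K)\ge\dim K.\tag{1}$$
Call $K$ *admissible* if $\dim W(K)\le\dim K+w$.

The first lemma says that once the memory has forgotten some input directions to first order, it must hold all their second-order effects on the output.

**Lemma 1.** *Stop the algorithm between two tasks. Let $Z(x)$ be the memory contents and $G$ the rest of the computation, so that $F=G\circ Z$. Then $K=\ker dZ$ is admissible, and $W(K)$ lies in the image of $dG$ in $O$.*

*Proof.* Since $dF=dG\,dZ$, we have $K\subseteq V_0$. For $v\in K$, the chain rule gives $d^2F(v,x)=dG\,d^2Z(v,x)$. The image of $dG$ in $O$ is a quotient of $\mathbb R^{N+w}/\operatorname{im}dZ$, which has dimension $\dim K+w$. ∎

The *level* of a task is the length of the longest path that ends at it. We may execute the algorithm level by level, in any order within a level. We append one level that clears the cells not holding output. Over these $D+1$ levels, $\ker dZ$ increases from $0$ to $V_0$.

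Fix a level and write $F=G\circ\Phi\circ Z$, where $\Phi$ executes that level. For each of its tasks $a$, differentiate the kernel of $a$ with respect to the cells that $a$ writes. Let $H_a$ be the null space of this square matrix, viewed as a subspace of $\mathbb R^{N+w}$. Its dimension $h_a$ is at most $M$. For a set $I$ of tasks of the level, with complement $\bar I$, put
$$H_I=\bigoplus_{a\in I}H_a,\qquad h_I=\dim H_I,\qquad K_I=\{v:dZ\,v\in H_I\}.$$
We write $K=K_\emptyset$. When $I$ is the whole level, we write $H$, $h$ and $K'$. Finally, let $H^\circ=dZ(K')=H\cap\operatorname{im}dZ$.

**Lemma 2.**

*(a) Every $K_I$ is admissible.*

*(b) $H^\circ$ has codimension at most $w$ in $H$. Moreover, $\dim K_I=\dim K+h_I-\delta(I)$, where $\delta$ is nondecreasing, $\delta(\emptyset)=0$ and $\delta\le w$.*

*(c) $K_I\cap K_{\bar I}=K$. The spaces $K_{I\cup\{a\}}/K_I$ for $a\notin I$ are linearly independent.*

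*(d) There is a subspace $\widehat W\subseteq O$ that contains $W(K)$ and has dimension at most $\dim K+w$. There are also a space $Y=\bigoplus_aY_a$, linear maps $\Gamma(x):H\to Y$ sending each $H_a$ into $Y_a$, and a linear map $\pi:Y\to O/\widehat W$ with $\dim\ker\pi\le w$, such that*
$$\beta(v,x)+\widehat W=\pi\,\Gamma(x)\,dZ\,v\qquad(v\in K',\ x\in V).$$

*Proof.* No task reads a cell written by another task of its level. The Jacobian of the map that executes only the tasks in $I$ is therefore block triangular. It is the identity on the unwritten cells and has one diagonal block for each task. Its null space is $H_I$. Stopping after these tasks and applying Lemma 1 gives (a).

Part (c) follows because the sum of the $H_a$ is direct.

Let $\delta(I)$ be the dimension of the image of $H_I$ in $H/H^\circ$. The dimension formula in (b) follows from $K_I/K\cong H_I\cap H^\circ$. Put $e=\dim H/H^\circ$, and let $\widehat W$ be the image of $dG\,d\Phi$ in $O$. This map into $O$ vanishes on $H+\operatorname{im}dZ$, so
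$$\dim\widehat W\le\dim K+w-e.\tag{2}$$
Lemma 1 gives $W(K)\subseteq\widehat W$. Together with (1), this yields $e\le w$ and proves (b).

For (d), let $Y=\mathbb R^{N+w}/\operatorname{im}d\Phi$, which has dimension $h$. By the block form of $d\Phi$, it is the direct sum of the images $Y_a$ of the coordinate spaces written by the tasks. Let $\pi$ be induced by $dG$. For $v\in K'$ and $u=dZ\,v$,
$$d^2F(v,x)=dG\,d\Phi\,d^2Z(v,x)+dG\,d^2\Phi(u,dZ\,x).$$
The first term maps into $\widehat W$. Define $\Gamma(x)u$, for any $u\in H$, to be the class of $d^2\Phi(u,dZ\,x)$ in $Y$. If $u\in H_a$, this class lies in $Y_a$, because only task $a$ reads the cells on which $u$ is supported. The stated identity follows. By (1), (2) and (b),
$$\operatorname{rank}\pi\ge\dim W(K')-\dim\widehat W\ge(\dim K+h-e)-(\dim K+w-e)=h-w.\qquad∎$$

## 3. Analysis of triangular matrix multiplication - LAUUM

### 3.1. The algorithm

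Entry $(i,j)$ of the result is $\sum_{l\ge i}T_{li}T_{lj}$, for $j\le i$. It reads only rows $i$ and below. We therefore process stripes of $c$ rows from top to bottom, where
$$c=\min\Big(\big\lfloor\sqrt{\max(M,w)}\big\rfloor,\ \max\big(M,\lfloor w/n\rfloor\big)\Big).$$
A stripe consists of a diagonal triangle and the rectangle to its left. Within the stripe, a column of the rectangle needs only itself and the triangle, and the triangle needs only itself.

We update the rectangle first. If $c\le M$, we use one task per column, all in parallel. Otherwise $cn\le w$, so we compute the rectangle in buffers and copy it back.

The triangle has at most $c^2\le\max(M,w)$ cells. We update it with one task, or else through the buffers.

Each entry is evaluated once, and $D\le4\lceil n/c\rceil$. Since $\max(M,\lfloor w/n\rfloor)\ge(M+w/n)/3$, this is the upper bound of Theorem 1.

### 3.2. Admissible subspaces

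Here $V_0=V$ is the space of lower triangular matrices, $O$ is the space of symmetric matrices, and
$$\beta(T,X)=T^TX+X^TT.$$
The map $\beta(T,\mathrm{Id})=T+T^T$ is injective, so (1) holds.

Write $\mathbb R^i=\operatorname{span}(e_1,\dots,e_i)$ and $x\odot y=xy^T+yx^T$. For subspaces, $\odot$ denotes the span of these products. Let $\rho_i(K)\subseteq\mathbb R^i$ be the space of $i$th rows of the members of $K$. Taking $X$ with a single nonzero row shows that
$$W(K)=\sum_i\rho_i(K)\odot\mathbb R^i.$$
Let $E(K)=\sum_i\rho_i(K)$ and $r(K)=\dim E(K)$. Then
$$E(K)\odot E(K)\subseteq W(K)\subseteq E(K)\odot\mathbb R^n.\tag{3}$$

**Lemma 3.**

*(a) If $E'\supseteq E(K)$ has dimension $r(K)+d$, then $\dim\big(W(K)+E'\odot E'\big)\ge\dim K+d^2/2$.*

*(b) If $K_1\subseteq K_2$ and $K_2$ is admissible, then $r(K_2)-r(K_1)\le\sqrt{2(\dim K_2-\dim K_1+w)}$.*

*(c) If $K$ is admissible and $r=r(K)$, then $E(K)\cap\mathbb R^r$ has codimension at most $\sqrt w$ in $\mathbb R^r$.*

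*Proof.* Project onto the symmetric square of $\mathbb R^n/E(K)$. By (3), $W(K)$ maps to zero, while the image of $E'\odot E'$ has dimension $d(d+1)/2$. With (1), this gives (a). Part (b) follows from (a) with $K=K_1$ and $E'=E(K_2)$, because $W(K_1)+E'\odot E'\subseteq W(K_2)$.

For (c), let the *top* of a nonzero vector be the index of its last nonzero entry. Let $P$ be the set of tops in $E(K)$, so that $|P|=r$. The codimension in question is
$$d=|P\setminus\{1,\dots,r\}|=|\{1,\dots,r\}\setminus P|.$$
Order the positions $(i,j)$ with $i\ge j$ lexicographically, and call the last nonzero position of a symmetric matrix its *leading position*. The dimension of $W(K)$ is the number of leading positions that occur in it.

If $x\in\rho_i(K)$ has top $j$, then $x\odot e_i$ has leading position $(i,j)$. This gives $\sum_i\dim\rho_i(K)\ge\dim K$ positions, all with second index in $P$.

Now take $i\in P$ with $i>r$, and $j\notin P$ with $j\le r$. Choose $x=\sum_lx_l$ with top $i$, where $x_l\in\rho_l(K)$. Discarding the terms with $l<i$ does not change the top. After that, $x\odot e_j$ lies in $W(K)$ and has leading position $(i,j)$. These are $d^2$ further positions, so $d^2\le w$. ∎

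### 3.3. Progress along the diagonal

The quantity $r(K)$ grows from $0$ to $n$ during the algorithm. We bound its growth in one level. Put $f(I)=r(K_I)-r(K)$. The main point is that two disjoint groups of tasks cannot both make much progress:
$$\min\big(f(I),f(\bar I)\big)\le4\sqrt w.\tag{4}$$

To prove this, note that $W(K_I)+W(K_{\bar I})=W(K_I+K_{\bar I})$. By (1) and Lemma 2(c), this space has dimension at least $\dim K_I+\dim K_{\bar I}-\dim K$. Since $K_I$ and $K_{\bar I}$ are admissible,
$$\dim\big(W(K_I)\cap W(K_{\bar I})\big)\le\dim K+2w.$$
Let $E'=E(K_I)\cap E(K_{\bar I})$. By (3), the intersection above contains $W(K)+E'\odot E'$. Lemma 3(a) gives $\dim E'\le r(K)+2\sqrt w$.

Let $r_1$ be the smaller of $r(K_I)$ and $r(K_{\bar I})$. By Lemma 3(c), each of $E(K_I)$ and $E(K_{\bar I})$ meets $\mathbb R^{r_1}$ in a subspace of codimension at most $\sqrt w$. Hence $\dim E'\ge r_1-2\sqrt w$, and (4) follows.

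Suppose that the level increases $r$ by more than $4\sqrt w$. Add its tasks to a set $I$ one at a time, and stop as soon as $f(I)>4\sqrt w$. One task increases $\dim K_I$ by at most $M$. Lemma 3(b) and (4) therefore give
$$f(I)\le4\sqrt w+\sqrt{2(M+w)},\qquad f(\bar I)\le4\sqrt w.$$
By Lemma 2(b,c), the space $K_I+K_{\bar I}$ has codimension $\delta(I)+\delta(\bar I)-\delta(I\cup\bar I)\le w$ in $K'$. A second use of Lemma 3(b) gives
$$r(K')-r(K)\le f(I)+f(\bar I)+2\sqrt w\le\sqrt{2M}+12\sqrt w.$$
Summing over the $D+1$ levels proves the first lower bound of Theorem 1.

### 3.4. Progress down the columns

Let $n\ge2$, $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$. Let $\theta$ extract the lower left $n_2\times n_1$ block of a matrix. We follow $\dim\theta(K)$, which grows from $0$ to $n_1n_2$.

The map $T\mapsto T+T^T$ injects $K\cap\ker\theta$ into $W(K)\cap\ker\theta$. For admissible $K$, it follows that
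$$\dim\theta(W(K))\le\dim\theta(K)+w.\tag{5}$$

Let $J$ be the nilpotent upper shift of order $n_2$. For $X=\operatorname{diag}(0,(J^i)^T)$ we have $\theta(\beta(T,X))=J^i\theta(T)$. Thus $\theta(W(K))$ contains the $J$-invariant subspace generated by $\theta(K)$.

Any $J$-invariant subspace $Q$ of $\mathbb R^{n_2\times n_1}$ satisfies $\dim Q/JQ=\dim\ker(J|_Q)\le n_1$. Since $J$ is nilpotent, elements that span $Q/JQ$ generate $Q$. Therefore every generating family of $Q$ contains a generating subfamily of at most $n_1$ elements.

Fix a level, and choose a set $I_0$ of its tasks that maximizes $4\delta(I)-h_I$. Comparison with the empty set gives $h_{I_0}\le4w$. Comparison with $I_0\cup\{a\}$, for $a\notin I_0$, gives
$$\dim K_{I_0\cup\{a\}}-\dim K_{I_0}\ge\tfrac34h_a.$$
We also have $\dim K'-\dim K_{I_0}\le h-h_{I_0}$. By Lemma 2(c), the space
$$K^*=K_{I_0}+\sum_{a\notin I_0}K_{I_0\cup\{a\}}$$
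therefore has codimension at most $h/4$ in $K'$.

Let $Q$ be the $J$-invariant subspace generated by $\theta(K^*)$. It has at most $n_1$ generators, each taken from the image of one summand of $K^*$. Add the corresponding tasks to $I_0$ to obtain a set $I_1$. Then $\theta(K^*)\subseteq Q\subseteq\theta(W(K_{I_1}))$ and $h_{I_1}\le4w+n_1M$. By (5),
$$\dim\theta(K')\le\dim\theta(K^*)+\frac h4\le\dim\theta(K)+n_1M+5w+\frac h4.$$
Lemma 2(b) gives $h\le\dim K'-\dim K+w$. Summing over all levels,
$$n_1n_2\le(D+1)\Big(n_1M+\frac{21}4w\Big)+\frac{n(n+1)}8.$$
Since $n_1n_2\ge(n^2-1)/4$ and $n_1\le n/2$, the second lower bound follows. Together with $D\ge1$, this completes the proof of Theorem 1. ∎

Only derivatives at zero were used. By their continuity, it suffices that the algorithm be correct for small $T$ with positive diagonal. Table 1 summarizes three cases. In its last row, the tasks of the optimal algorithm need not write square tiles.

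| Task size | Buffer cells | Shortest critical path |
|---|---|---|
| $M=1$ | $w$ | $\Theta(1+n^2/(n+w))$ |
| $M=b^2$ | $O(b^2)$ | $\Theta(t)$ |
| $M=b^2$, $b\ge t$ | $sb^2$ | $\Theta(1+t/\sqrt{1+s})$ |

*Table 1: LAUUM, optimized over all smooth algorithms.*

## 4. Analysis of a general update - $x\leftarrow Ax$

Here $V_0$ and $O$ are copies of $\mathbb R^m$, and $\beta(v,X)=Xv$ for a direction $X$ in the matrix entries. Taking $X=\mathrm{Id}$ gives (1).

For a set $S$ of indices, let $R(S)\supseteq S$ be the set of rows whose pattern meets a column in $S$. The *support* of a subspace is the set of coordinates that do not vanish on it. If $K$ has support $S$, then $W(K)$ is the coordinate space on $R(S)$. For admissible $K$ we obtain
$$\dim K\le|S|\le|R(S)|\le\dim K+w.\tag{6}$$

Fix a level. Let $S\subseteq S'$ be the supports of $K$ and $K'$, and put $\Delta=S'\setminus S$. Join two indices $i$ and $j$ if $(i,j)$ or $(j,i)$ belongs to the pattern.

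**Lemma 4.** *One can delete at most $4w$ indices from $\Delta$ so that every connected component of the remaining set $\Delta^*$ has at most $M$ elements.*

*Proof.* We use Lemma 2(d). Let $\Psi^\circ$ be the space of linear forms on $Y$ that vanish on $\ker\pi$. It has codimension at most $w$ in the dual of $Y$.

For $j\in\Delta$, the coordinate $v_j$ vanishes on $K$. It therefore defines a linear form $\xi_j$ on $H^\circ\cong K'/K$. For $i\in\Delta$, the vector $e_i$ lies in $W(K')$, so its class modulo $\widehat W$ equals $\pi y_i$ for some $y_i\in Y$. Put $\eta_i(\psi)=\psi(y_i)$ for $\psi\in\Psi^\circ$.

For a position $(i,j)$ of the pattern with $i,j\in\Delta$, let $\Gamma_{ij}=\Gamma(e_ie_j^T)$. Lemma 2(d) becomes
$$\psi\,\Gamma_{ij}\,u=\eta_i(\psi)\,\xi_j(u)\qquad(\psi\in\Psi^\circ,\ u\in H^\circ).\tag{7}$$
If $w=0$, this says that the block diagonal map $\Gamma_{ij}$ has rank one, so it belongs to a single task. We recover a similar conclusion for $w>0$ in three steps.

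*Step 1: a generic scaling of the tasks.* Let $\Pi_a$ denote the projection onto the summand of task $a$, both in $H$ and in $Y$. For real numbers $g_a$, the operator $g=\sum_ag_a\Pi_a$ commutes with every $\Gamma_{ij}$. Consider the maps
$$H^\circ\to H/H^\circ,\quad u\mapsto gu,\qquad\qquad\Psi^\circ\to Y^*/\Psi^\circ,\quad\psi\mapsto\psi g.$$
Choose $g$ generically, so that both have the largest possible rank. Their null spaces $H^g$ and $\Psi^g$ have codimension at most $w$ in $H^\circ$ and $\Psi^\circ$.

We recall a standard fact, which goes back to Flanders [12]. If $L$ has maximal rank in a linear space of real matrices, then every $L'$ in that space maps $\ker L$ into $\operatorname{im}L$. Otherwise $L+\varepsilon L'$ would have larger rank for small $\varepsilon\ne0$. Hence, for each task $a$, each $u\in H^g$ and each $\psi\in\Psi^g$, we can fix decompositions
$$\Pi_au=u_1+gu_2,\qquad\psi\Pi_a=\psi_1+\psi_2g,\tag{8}$$
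with $u_1,u_2\in H^\circ$ and $\psi_1,\psi_2\in\Psi^\circ$.

*Step 2: the deleted indices.* By (6), the forms $\xi_j$ have rank at least $\dim K'-|S|\ge|\Delta|-w$. The space $\widehat W$ contains the coordinate space on $S$ and has dimension at most $|S|+w$. So the forms $\eta_i$ also have rank at least $|\Delta|-w$.

After restriction to $H^g$ and $\Psi^g$, both ranks are at least $|\Delta|-2w$. Deleting at most $4w$ indices therefore leaves a set $\Delta^*$ on which both restricted families are linearly independent.

*Step 3: each component belongs to one task.* Let $(i,j)$ be a position of the pattern with $i,j\in\Delta^*$. Take $u\in H^g$ and $\psi\in\Psi^g$. Applying (7) to both sides of $\psi g\Gamma_{ij}u=\psi\Gamma_{ij}gu$ gives
$$\eta_i(\psi g)\,\xi_j(u)=\eta_i(\psi)\,\xi_j(gu).$$
The restrictions of $\eta_i$ and $\xi_j$ are nonzero. So there is a scalar $\lambda$ such that $\eta_i(\psi g)=\lambda\eta_i(\psi)$ and $\xi_j(gu)=\lambda\xi_j(u)$ for all such $\psi$ and $u$. This scalar is determined by $i$ alone, and also by $j$ alone. Since the pattern contains the diagonal, it is constant on each component.

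Now evaluate $\psi\Gamma_{ij}\Pi_au=\psi\Pi_a\Gamma_{ij}u$ with each decomposition in (8):
$$\psi\Gamma_{ij}\Pi_au=\eta_i(\psi)\,\xi_j(u_1+\lambda u_2)=\eta_i(\psi_1+\lambda\psi_2)\,\xi_j(u).$$
The same reasoning shows that this quantity equals $\mu_a\,\eta_i(\psi)\xi_j(u)$, with a scalar $\mu_a$ that is constant on the component. Summing over $a$ and comparing with (7) gives $\sum_a\mu_a=1$.

Choose a task $a$ with $\mu_a\ne0$. Taking $i=j$ shows that every $\xi_j$ of the component vanishes on $H^g\cap\ker\Pi_a$. This subspace has codimension at most $h_a\le M$ in $H^g$. Since the $\xi_j$ are independent on $H^g$, the component has at most $M$ elements. ∎

*Proof of Theorem 2.* We replace each level by three steps and maintain the following invariant. The cells in $S$ hold their final values, the other cells of $x$ hold their original values, and the final values for $R(S)\setminus S$ are in buffers.

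1. Evaluate into buffers all rows in $(R(S')\setminus S')\cup(\Delta\setminus\Delta^*)$ that have not yet been evaluated.
2. Update each component of $\Delta^*$ with one task, which copies the rows already in buffers and evaluates the others.
3. Copy the results for $\Delta\setminus\Delta^*$ to their cells.

A row that has not been evaluated lies outside $R(S)$, so it reads no cell in $S$. The tasks of the second step do not conflict, because different components are not joined. The invariant then holds for $S'$.

By (6) and Lemma 4, at most $w+w+4w$ buffers are in use at once. The support grows from the empty set to all indices in $D+1$ levels, so the critical path is at most $3D+3$. ∎

Two patterns illustrate the result.

For a full triangular pattern, $\Delta^*$ is connected, so $|\Delta|\le M+4w$ and $D+1\ge m/(M+4w)$. Processing $\max(M,w)$ rows at a time matches this bound up to a constant.

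For the bidiagonal pattern in which row $i$ reads $x_i$ and $x_{i+1}$, (6) shows that $S$ and $S'$ each consist of at most $w+1$ intervals. Thus $\Delta^*$ has at most $6w+2$ components, and $|\Delta|\le10(w+1)M$. Conversely, saving $w$ boundary values lets us update $w+1$ consecutive blocks of $M$ entries at once.

These results are collected in Table 2. In the bidiagonal case with $M=1$, each entry needs three flops and a second vector gives $D=2$. Yet no smooth algorithm shortens the sequential critical path by more than a factor $O(w+1)$.

| Pattern | Shortest critical path |
|---|---|
| Triangular | $\Theta(1+m/(M+w))$ |
| Bidiagonal | $\Theta(1+m/(M(w+1)))$ |

*Table 2: $x\leftarrow Ax$, optimized over all smooth algorithms.*

## 5. Analysis of triangular matrix inversion - TRTRI

Inversion has an invertible derivative wherever it is defined, so Section 2 gives no obstruction. Product forms and recursive inversion are classical ways to parallelize triangular computations; see Higham [13]. We arrange them so that they need no buffer.

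Split the tiles as evenly as possible and write
$$L=\begin{bmatrix}L_1&0\\C&L_2\end{bmatrix}=\begin{bmatrix}L_1&0\\0&L_2\end{bmatrix}\begin{bmatrix}\mathrm{Id}&0\\\widehat C&\mathrm{Id}\end{bmatrix},\qquad\widehat C=L_2^{-1}C.$$
The *factored form* of $L$ stores $\widehat C$ in the cells of $C$, and stores $L_1$ and $L_2$ recursively in factored form. A single tile is its own factored form.

Unrolling the recursion gives $L=L^{(0)}L^{(1)}\cdots L^{(q)}$. The first factor consists of the diagonal tiles. Each other factor is a direct sum of identity blocks and blocks like the last matrix above.

Any matrix $B$ stored in other cells can be multiplied in place by one factor or its inverse, on either side, in one level. For $L^{(0)}$, this takes one TRMM or TRSM per tile. For the other factors, it takes updates $B_2\leftarrow B_2\pm\widehat CB_1$ or $B_1\leftarrow B_1\pm B_2\widehat C$. Each updated tile needs one GEMM, and none of these reads a tile written by another. A product or a solve with a factored matrix therefore takes at most $q+1$ levels.

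**Algorithm 1: in-place triangular inversion.** Call FACTOR($L$), then INVERT($L$).

FACTOR($L$):

1. If $L$ is one tile, return.
2. Call FACTOR($L_1$) and FACTOR($L_2$) in parallel.
3. Set $C\leftarrow L_2^{-1}C$, using the factored form of $L_2$.

INVERT($L$):

1. If $L$ is one tile, apply TRTRI and return.
2. Set $\widehat C\leftarrow-\widehat CL_1^{-1}$, using the factored form of $L_1$.
3. Call INVERT($L_1$) and INVERT($L_2$) in parallel.

*Proof of Theorem 3.* The off-diagonal block ends as $-L_2^{-1}CL_1^{-1}$, so the algorithm is correct by induction. The minus sign is absorbed in the TRSM.

At the top of either recursion, the solve takes at most $q$ levels. Each recursion therefore spends at most $q(q+1)/2$ levels on solves. The diagonal tiles add one level, for a total of $q^2+q+1$.

With blocks of $t_1$ and $t_2$ tiles, the two solves cost $(t_1t_2^2+t_1^2t_2)b^3=(t^3-t_1^3-t_2^3)b^3/3$ flops. The sum over the recursion telescopes. Including the diagonal tiles, it equals $n^3/3$ to leading order. ∎

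If each long GEMM is cut into successive updates by single tile products, the path becomes linear again. The comparison with Theorem 1 is still on equal terms, because that theorem allows long GEMMs too.

This construction also shows that smoothness cannot be dropped from Theorems 1 and 2. Take $b=M=1$ and $w=0$.

For nonsingular $L$, we can compute $x\leftarrow Lx$ by factoring $L$, applying the factors, and undoing the factorization. This takes $O(\log^2n)$ levels, whereas smooth algorithms need $\Omega(n)$ by Table 2.

For LAUUM with positive diagonal, split $T$ into blocks $T_1$, $C$, $T_2$, and first form $T_1^TT_1$ and $B_{22}=T_2^TT_2$ recursively in parallel. An unrestricted kernel can recover the factored form of $T_2$ privately from $B_{22}$. So $C$ can be replaced by $B_{21}=T_2^TC$ in $O(\log n)$ levels. One more level adds $C^TC=B_{21}^TB_{22}^{-1}B_{21}$ to the first block. The total is $O(\log^2n)$ levels, with kernels that are expensive and singular at zero.

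## 6. Analysis of a nonlinear update

Divisions do not remove every WAR chain. Kung [15] used degrees to show that nonlinear recurrences are sequential. The update of Theorem 4 has no recurrence, but its inverse has one. We run the program backwards and apply Bézout's inequality, as in Strassen's degree bound [14].

*Proof of Theorem 4.* For $w\ge1$, treat the indices in increasing order, $w$ at a time, computing the squares in buffers and then adding them. For $w=0$, divide $x_i$ by $x_{i+1}$, add $x_{i+1}$, and multiply by $x_{i+1}$. This gives the upper bound.

For the lower bound we work over $\mathbb C$. Replace any task $z\leftarrow z\times v$, $z\leftarrow v\times z$ or $z\leftarrow v/z$ in which $v$ is identically zero by $z\leftarrow0$. Call a task *erasing* if its destination is not an operand. Every other task can be undone, on generic inputs, by one arithmetic operation.

The $m$ outputs $y_1,\dots,y_m$ are algebraically independent. They are functions of the cells that a given level does not erase. So each level has at most $w$ erasing tasks, and the total number $e$ of erasing tasks is at most $wD$.

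Fix generic values for $y_1,\dots,y_{m-1}$. Then $x_1$ is a polynomial of degree $2^{m-1}$ in $y_m=x_m$. Fixing also a generic value of $x_1$ leaves exactly $2^{m-1}$ inputs. By genericity, no intermediate value vanishes on these runs unless it vanishes identically.

We introduce $e+w+1$ unknowns:

- $y_m$ and the final contents of the $w$ cells not holding output, each of weight $1$;
- the value destroyed by each erasing task, of weight $2^{D-\ell+1}$ if the task is in level $\ell$.

By backward induction, every cell after level $\ell$ is expressed as a quotient of polynomials of weighted degree at most $2^{D-\ell}$ in the unknowns. The denominators do not vanish on our runs.

We impose $e+w+1$ equations, with denominators cleared:

- each erasing task of level $\ell$ produces the value $u\circ v$, an equation of weighted degree at most $3\cdot2^{D-\ell}$;
- the buffers start at zero and $x_1$ has its fixed value, each of weighted degree at most $2^D$.

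Near any of our $2^{m-1}$ runs, every solution is itself a valid run with the prescribed values. So these runs give distinct isolated solutions.

Replace each unknown of weight $d$ by a generic constant plus the $d$th power of a new unknown. This multiplies the number of our isolated solutions by the product of the weights. It also bounds the ordinary degrees by the weighted ones. Bézout's inequality for isolated solutions now gives
$$2^{m-1}\le(3/2)^e\,2^{D(w+1)}\le2^{D(2w+1)}.\qquad∎$$

## 7. Application of the analysis. Performance under a memory constraint

A critical path bounds the performance of one variant. Theorem 1 bounds all smooth variants of LAUUM at once.

Suppose that each task writes at most $b^2$ cells and takes time at least $\tau$, and that $s$ buffer tiles are available. Then $D+1\ge t/(\sqrt2+12\sqrt s)$. On any number of cores, the performance $U$, measured against the nominal $n^3/3$ flops, satisfies
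$$U\le\frac{n^3}{3\tau D}\le\frac{2t^2b^3}{3\tau}\big(\sqrt2+12\sqrt s\big).$$
A critical path $D=o(t)$ requires $\Omega(t^2/D^2)$ buffer tiles. A bounded critical path requires a constant fraction of a second matrix.

The theorem also applies to distributed memory. Let $p$ processors share $(1+\varepsilon)N$ cells evenly, with $0<\varepsilon\le1$. Suppose that in each superstep a processor may read any remote cell that is not overwritten in that superstep. Its work is then one task with $M=O(N/p)$. A smooth algorithm for LAUUM therefore needs $\Omega\big(\min(\sqrt p,1/\sqrt\varepsilon)\big)$ supersteps, whatever its computation and communication volume.

## 8. Conclusion

For smooth kernels, the WAR dependencies studied here belong to the problem and cannot be removed by changing the algebra. We found the optimal trade-off between buffers and critical path for LAUUM, up to constant factors. We also showed that array renaming is optimal, up to constant factors, for every sparse update $x\leftarrow Ax$ whose pattern contains the diagonal.

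The last two steps of the Cholesky inversion behave differently. When a long GEMM counts as one task, inversion without buffers has a polylogarithmic critical path, while division-free multiplication without buffers has a linear one.

Our bounds concern these steps as separate routines. They give no lower bound for the Cholesky factorization, or for the interleaved inversion of [1], in which the last step overlaps the first. We have not analyzed the rounding errors of Algorithm 1. It also remains open whether the trade-off of Theorem 1 persists when triangular solves are added to the ordinary multiplication kernels.
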